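# Roommate via Marriage without the Rotation POSET

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iwama and Miyazaki gave an $O(n^2)$ time algorithm for the stable roommates problem with $n$ persons and strict, complete lists. It makes a marriage instance from two copies of the input and eliminates rotations until the matching is symmetric. We give a short proof of its correctness and running time. The only result used without proof is the Gale-Shapley theorem. The main step applies one elementary comparison of two stable marriages twice, first to the mirror image of the current matching and then to a hypothetical solution. We read the elimination step as choosing among exposed rotations, since it cannot always be executed otherwise, and the proof covers every such choice.

## 1 Introduction

Gale and Shapley [2] showed that every marriage instance has a stable matching and that a roommate instance may have none. Irving [6] found an $O(n^2)$ time algorithm that decides whether a roommate instance has one and, if so, finds it. His proof (see also Chapter 4 of [4]) develops the properties of reduced preference tables. It then uses an exchange argument to show that some solution survives each reduction of the table. Tan [11] later characterized the unsolvable instances by the odd cycles of stable partitions.

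Another approach gives each person a male and a female copy and looks for a symmetric stable matching of the resulting marriage instance. Hsueh [5] used it to describe the structure of stable roommate matchings, and Dean and Munshi [1] used it for stable allocations. Karzanov [9] recently extended it to choice functions, by way of the rotation POSET and its self-symmetric elements. Iwama and Miyazaki [8] turned the approach into a very simple algorithm, *SRM*, and their Theorem 4 states that it is correct and runs in $O(n^2)$ time. Their argument pairs each rotation with a dual and shows that exactly one member of each pair must be eliminated. It also uses the precedence order on rotations, the removal of all unstable pairs, and the invariance of the set of matched men.

The objective of this paper is a simpler proof of that theorem. We use no lattice, rotation POSET, dual rotations, reduced tables or odd cycles, and we never modify a hypothetical solution or track it through the execution. We need only two classical facts about marriages, Lemmas 1 and 2, which are the first steps in the usual construction of the rotation POSET. Both are proved here in a few lines. Our contribution is Lemma 3, whose proof shows that these first steps already suffice: if an elimination makes *SRM* fail, then two men of that rotation would block any stable roommate matching.

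Sec. 2 gives the definitions and the two facts about marriages. Sec. 3 gives the key lemma, the algorithm and the theorem, and Sec. 4 has some closing remarks. The second topic of [8], a reduction that preserves all stable matchings, is not treated here.

## 2 Preliminaries

### 2.1 Problem Definitions

All preferences are strict. We write $a >_x b$ if $x$ prefers $a$ to $b$, and $a \geq_x b$ if $a >_x b$ or $a=b$.

A *roommate instance* has persons $1,\ldots,n$, with $n$ even, each of whom ranks all the others. A matching $S$ divides them into pairs, and $S(i)$ denotes the partner of $i$. Persons $i$ and $j$ *block* $S$ if $j >_i S(i)$ and $i >_j S(j)$.

A *marriage instance* has $n$ men and $n$ women, each of whom ranks some members of the other sex. A man lists a woman iff she lists him. A matching is a set of disjoint pairs who list each other. A man and a woman who list each other *block* it if each is unmatched or prefers the other to his or her partner. We regard a perfect matching $M$ as a bijection from men to women, so $M(m)$ is the wife of $m$ and $M^{-1}(w)$ is the husband of $w$.

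In both problems, a matching is *stable* if no pair blocks it. We use the following result ([2]; see Sec. 1.4 of [4] for incomplete lists).

**Gale-Shapley theorem.** *Given a marriage instance, the GS algorithm finds in $O(n^2)$ time a stable matching $M_0$ that is man-optimal: if a man $m$ is matched in a stable matching $N$, then he is matched in $M_0$ and $M_0(m) \geq_m N(m)$.*

### 2.2 Rotations

The material of this subsection is classical [10, 7, 4]. We include the proofs so that the whole argument is visible.

Let $M$ be a perfect stable matching of a marriage instance. Say that $w$ *accepts* $m$ in $M$ if $m \geq_w M^{-1}(w)$. Stability means that $M(m)$ is the first woman on $m$'s list who accepts him. If there is a second one, call her $s(m)$, and let $\mathrm{next}(m)=M^{-1}(s(m))$ be her husband.

A cycle of the partial map $\mathrm{next}$ is a *rotation exposed in $M$*. We identify it with its set $R$ of men. *Eliminating* $R$ gives $M'$, where $M'(m)=s(m)$ for $m\in R$ and $M'(m)=M(m)$ otherwise. Since $M(m)$ and $s(m)$ are the first two women who accept $m$,

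$$\text{if } w \text{ accepts } m \text{ in } M \text{ and } w >_m M'(m), \text{ then } m\in R \text{ and } w=M(m). \tag{1}$$

**Lemma 1.** *$M'$ is a perfect stable matching. The men of $R$ get worse partners, the women of $M(R)$ get better partners, and all others keep theirs.*

*Proof.* The men of $R$ exchange wives cyclically. Each moves down his list, and each of these women gets a new husband whom she accepted in $M$. This proves everything except stability. If $(m,w)$ blocked $M'$, we would have $w >_m M'(m)$ and $m >_w M'^{-1}(w) \geq_w M^{-1}(w)$, contradicting (1). □

**Lemma 2.** *Let $M$ and $N$ be perfect stable matchings, with $s$ and $\mathrm{next}$ defined from $M$. Let $B$ be the set of men who strictly prefer $M$ to $N$, and $A$ the set of women who strictly prefer $N$ to $M$. Then:*

*(a) $M(B)=A$.*

*(b) For every $m\in B$, the woman $s(m)$ exists, $s(m)\geq_m N(m)$, and $\mathrm{next}(m)\in B$.*

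*Hence a rotation exposed in $M$ that meets $B$ lies inside $B$, and such a rotation exists if $B\neq\emptyset$.*

*Proof.* Observe first that

$$\text{if } w \text{ accepts } m \text{ in } M \text{ and } w >_m N(m), \text{ then } w\in A, \tag{2}$$

because the stability of $N$ gives $N^{-1}(w) >_w m \geq_w M^{-1}(w)$. In particular, $M(B)\subseteq A$. A woman $w\in A$ accepts the man $N^{-1}(w)$ in $M$ and is not his wife in $M$, so he is in $B$ by the stability of $M$. Thus $M(B)\subseteq A\subseteq N(B)$. Since $|M(B)|=|N(B)|$, the three sets are equal, which proves (a).

Let $m\in B$. The woman $N(m)$ is in $A$, so she accepts $m$, and she comes after $M(m)$ on his list. Hence $s(m)$ exists and $s(m)\geq_m N(m)$. Either $s(m)=N(m)$ or (2) applies, and in both cases $s(m)\in A$. By (a), $\mathrm{next}(m)\in B$. The last sentence of the lemma follows because $\mathrm{next}$ maps the finite set $B$ into itself. □

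## 3 Same Position Matchings

Let $I$ be a roommate instance. The marriage instance $\widehat I$ has a man $i$ and a woman $i$ for each person $i$, and both use the list of person $i$. A perfect matching $M$ of $\widehat I$ is thus a permutation of $\{1,\ldots,n\}$ without fixed points. Man $i$ and woman $j$ block it iff

$$j >_i M(i) \quad\text{and}\quad i >_j M^{-1}(j). \tag{3}$$

This is also the condition for man $j$ and woman $i$ to block the permutation $M^{-1}$. Therefore *if $M$ is stable, so is its mirror image $M^{-1}$*.

As in [8], the *gap* of *row* $i$ is the position of $M^{-1}(i)$ in $i$'s list minus the position of $M(i)$. We call a row positive, zero or negative according to its gap. So row $i$ is positive iff $M(i) >_i M^{-1}(i)$. The matching $M$ is *nonnegative-gap* if no row is negative, and *same-position* (SP) if all rows are zero.

Being SP means that $M=M^{-1}$, that is, that $M$ is a matching of $I$. In this case (3) says that persons $i$ and $j$ block $M$ in $I$. Therefore *the stable matchings of $I$ are exactly the SP stable matchings of $\widehat I$*.

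Here is the key lemma.

**Lemma 3.** *Suppose that $I$ has a stable matching. Let $M$ be a nonnegative-gap perfect stable matching of $\widehat I$, and let $R$ be a rotation exposed in $M$ that includes a positive row. Then the matching $M'$ obtained by eliminating $R$ is nonnegative-gap.*

*Proof.* First apply Lemma 2 with $N=M^{-1}$, for which $B$ is the set of positive rows. It shows that all rows of $R$ are positive in $M$, and that

$$M'(k)\geq_k M^{-1}(k) \tag{4}$$

for $k\in R$. For $k\notin R$, (4) holds because $M$ is nonnegative-gap.

Suppose that row $i$ is negative in $M'$, and let $j=M'^{-1}(i)$. Then $M'(j)=i$ and $j >_i M'(i)$. By (4) with $k=j$, woman $j$ accepts man $i$ in $M$. So (1) gives $i\in R$ and $M(i)=j$. We also have $j\in R$, since otherwise $M(j)=i$ and row $i$ would be zero in $M$. In summary,

$$i,j\in R,\qquad M(i)=j,\qquad s(j)=i.$$

Now let $S$ be a stable matching of $I$, and apply Lemma 2 with $N=S=S^{-1}$. Let $A$ and $B$ be the sets of this second application. If $j\notin B$, then

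$$S(j)\geq_j M(j) >_j s(j)=i=M^{-1}(j),$$

so woman $j$ is in $A$ and her husband $i$ is in $B$ by (a). Thus $R$ meets $B$ in any case, and so both $i$ and $j$ are in $B$. The definition of $B$ and (b) give

$$j=M(i) >_i S(i) \qquad\text{and}\qquad i=s(j)\geq_j S(j).$$

By the first inequality, $i$ and $j$ are not partners in $S$, so the second is strict too. Hence $i$ and $j$ block $S$, a contradiction. □

We now state the algorithm of [8].

**Algorithm** *SRM*

Input: Roommate instance $I$

1. Build $\widehat I$.

2. Let $M$ be the output of the GS algorithm on $\widehat I$. Answer NO if $M$ is not perfect or has a negative row.

3. As long as $M$ has a positive row, repeat:

    (a) Choose any positive row that lies in a rotation exposed in $M$, and update $M$ by eliminating this rotation.

    (b) Answer NO if $M$ now has a negative row.

4. Output $M$.

In [8], Step 3(a) chooses any positive row and takes for granted that there is a rotation through it to eliminate. Only exposed rotations can be eliminated, and a positive row need not lie in one (see Example 1 below). The wording above allows exactly those choices for which the original step can be carried out.

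**Theorem 4.** *Let $I$ be a roommate instance with $n$ persons and strict, complete lists. A choice is always available in Step 3(a). For every sequence of choices, SRM outputs a stable matching of $I$ if there is one, and answers NO otherwise. Every sequence of choices can be executed in $O(n^2)$ time, and suitable choices can be found in $O(n^2)$ total time. Thus SRM solves the stable roommates problem in $O(n^2)$ time.*

*Proof.* *Correctness.* By Lemma 1 and the tests in Steps 2 and 3(b), each round of Step 3 starts with a nonnegative-gap perfect stable matching $M$. By Lemma 2 with $N=M^{-1}$, the map $\mathrm{next}$ sends positive rows to positive rows, and a choice is available. Each elimination moves all men of the rotation down their lists. So the eliminated rotations have total size at most $n^2$, and the algorithm stops. If it reaches Step 4, then $M$ is SP and stable, and hence is a stable matching of $I$.

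Suppose that $I$ has a stable matching. This is a perfect stable matching of $\widehat I$, so the man-optimal matching $M_0$ is perfect. Since $M_0^{-1}$ is stable, man-optimality also gives $M_0(i)\geq_i M_0^{-1}(i)$ for all $i$. Hence Step 2 does not answer NO. By Lemma 3, neither does Step 3(b).

*Running time.* We use the standard pointer and stack technique [6, 3]. Steps 1 and 2 take $O(n^2)$ time, as does building a table of the positions in all lists.

Women only get better partners, so a woman who does not accept a man never accepts him later. Each search for $s(i)$ can therefore resume at the entry where the previous one stopped. These scans cost $O(n^2)$ in total, and apart from them an evaluation of $\mathrm{next}$ takes constant time. Gaps never increase, and we keep the positive rows in a doubly linked list. Given a row of an exposed rotation $R$, we can then trace $R$, eliminate it, and update and test the at most $2|R|$ affected rows in $O(|R|)$ time. This sums to $O(n^2)$ for every sequence of choices.

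To find the choices, keep a stack of distinct rows, each of which is the image under $\mathrm{next}$ of the row below it, and mark the rows that are on the stack. While Step 3 is running, repeat the following.

- If the stack is empty, push any positive row.
- If the top row is zero, pop it.
- If the top row $x$ is positive, compute the positive row $y=\mathrm{next}(x)$. If $y$ is not on the stack, push it. Otherwise the rows from $y$ up to $x$ form an exposed rotation; pop them and use this rotation in Step 3(a).

An elimination preserves the links between the rows left on the stack, because these men keep their wives and no woman starts to accept a new man. Each popped row either belongs to the rotation being eliminated, or is zero and is never pushed again. So there are at most $n^2+n$ pops and at most $n^2+2n$ pushes, and the search takes $O(n^2)$ time in total. □

Figure 1 shows two examples. Example 1 is Example 2 of [8]. The GS algorithm gives the permutation $1\to2\to3\to4\to1$, whose gaps are $2,1,2,1$. The map $\mathrm{next}$ sends $1,2,3,4$ to $2,4,4,2$, respectively. So $\{2,4\}$ is the only exposed rotation, and the positive rows 1 and 3 cannot be chosen. Eliminating it gives the stable roommate matching $\{\{1,2\},\{3,4\}\}$.

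```
1:  2  3  4          1:  2  3  ...      4:  5  6  ...
2:  3  1  4          2:  3  1  ...      5:  6  4  ...
3:  4  1  2          3:  1  2  ...      6:  4  5  ...
4:  2  1  3
```

Figure 1: Example 1 (left) and Example 2 (right; the lists are completed arbitrarily)

In Example 2, the GS algorithm gives each man his first choice, and every gap is 1. The rotation $\{1,2,3\}$ is exposed, and eliminating it makes its three rows negative, so *SRM* answers NO. The proof of Lemma 3 applies with $i=1$ and $j=2$, since $M(1)=2$ and $s(2)=1$.

## 4 Final Remarks

Man-optimality is used only to obtain a starting point. Lemma 3 makes no assumption on how $M$ was reached, so Steps 3 and 4 are correct when started from any nonnegative-gap perfect stable matching of $\widehat I$. The proof of Theorem 4 also shows that a perfect $M_0$ never has a negative row, so that test can be dropped from Step 2.

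The partners $M(i)$ and $M^{-1}(i)$ play the roles of the first and last entries of $i$'s reduced list in Irving's algorithm, and Lemma 2(b) is a bipartite counterpart of the all-or-nothing property of his cycles [6]. Irving's argument concerns a solution contained in the current table, and it has to construct another one when an elimination destroys it. Lemma 2 holds for any two perfect stable matchings, so the solution $S$ in Lemma 3 need not lie between $M$ and $M^{-1}$. This is why no such construction is needed here.

## References

[1] B. C. Dean and S. Munshi. Faster algorithms for stable allocation problems. *Algorithmica*, 58(1):59–81, 2010.

[2] D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

[3] D. Gusfield. Three fast algorithms for four problems in stable marriage. *SIAM Journal on Computing*, 16(1):111–128, 1987.

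[4] D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

[5] Y.-C. Hsueh. A unifying approach to the structures of the stable matching problems. *Computers & Mathematics with Applications*, 22(6):13–27, 1991.

[6] R. W. Irving. An efficient algorithm for the "stable roommates" problem. *Journal of Algorithms*, 6:577–595, 1985.

[7] R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 15(3):655–667, 1986.

[8] K. Iwama and S. Miyazaki. Marriage and roommate. arXiv:2305.12841, 2023.

[9] A. V. Karzanov. On a stable partnership problem with integer choice functions. arXiv:2603.24433, 2026.

[10] D. E. Knuth. *Mariages Stables*. Les Presses de l'Université de Montréal, 1976.

[11] J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. *Journal of Algorithms*, 12(1):154–178, 1991.
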